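# Vibrational Control of Cluster Synchronization: A Direct Lyapunov Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast vibration of the couplings can stabilize cluster synchronization in a network of Kuramoto oscillators. Qin, Bassett, and Pasqualetti gave a sufficient condition for invariant cluster patterns and sinusoidal vibrations inside the clusters. If an averaged Jacobian is Hurwitz and a matrix built from inter-cluster gains is an M-matrix, then the pattern is locally exponentially stable at all high enough frequencies. We prove this by differentiating one explicit quadratic function along the nonlinear network, with no converse Lyapunov theorem and no averaging theorem. The original statement leaves the gains unspecified. Our proof covers all gains that bound twice the inter-cluster perturbation, including those obtained from the lemma to which the original paper refers. A four-oscillator example shows that the statement is false if two is replaced by any smaller factor.

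## I. Introduction

In a cluster-synchronized network, oscillators in the same group share a phase, while different groups need not. Such patterns serve as models of coordinated neural activity. Motivated by deep brain stimulation, Qin, Bassett, and Pasqualetti [1] proposed to stabilize them by vibrating the couplings at high frequency. Their main result, [1, Th. 1], gives a sufficient condition for this open-loop strategy to succeed.

The proof in [1] passes through a chain of systems. A converse Lyapunov theorem reduces the network to a partially linearized system. After a change of coordinates, that system is replaced by a partially averaged one, for which a Lyapunov function is built. Stability is then carried back by adapting the proof of an averaging theorem, a step that is only indicated. The adaptation is needed because the inter-cluster phases enter as a signal that need not be periodic. In this paper, we show that the chain can be replaced by one computation.

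**Related work.** The M-matrix test for the network without vibrations is due to Menara et al. [2]. It rests on the weighted Lyapunov functions used for interconnected systems [3, Sec. 9.5]. The change of coordinates that absorbs the vibrations comes from classical vibrational control [4], [5]. The journal versions of [1] linearize the inter-cluster term as well and allow several frequencies [6]. They keep the linearization lemma and the partially averaged system. Our main device is to evaluate a Lyapunov function of the averaged dynamics at a slightly corrected state. The correction is the classical near-identity transformation of averaging [3, Sec. 10.4]. It has been used to obtain explicit Lyapunov functions by Mazenc, Malisoff, and de Queiroz [7] and by Katz, Fridman, and Mazenc [8]. We claim none of these ideas as new.

**Paper contribution.** First, we give a short and complete proof of [1, Th. 1], with the gains normalized as described next. The proof corrects only the periodic linear term. It never differentiates or averages the inter-cluster term, and it treats the nonlinearity and the averaging error as a single remainder. Its only matrix tools are the Lyapunov equation and diagonal scaling of M-matrices.

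Second, we settle which gains the theorem allows. It holds for all gains that bound twice the perturbation, and in particular it holds as printed for the gains obtained from [2, Lemma 3.1]. If it is read as allowing any gains that bound the perturbation itself, it is false. The factor two is optimal.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\mathbb T^n$ for the $n$-torus, and $\mathbf 1$ for the vector of ones. The symbol $O(\alpha)$ denotes a quantity of norm at most $C\alpha$, where $C$ is independent of time, of the state, and of $\varepsilon\in(0,1]$.

## II. Problem Formulation and Preliminary

### A. Problem formulation

Take a connected undirected network with weights $a_{ij}\ge0$, partitioned into clusters $\mathcal C_1,\dots,\mathcal C_r$. Each $\mathcal C_k$ has $n_k\ge2$ nodes and induces a connected subgraph. The controlled phases obey

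$$
\dot\theta_i=\omega_i+\sum_{j=1}^n\Big(a_{ij}+\frac{u_{ij}}{\varepsilon}\sin\frac t\varepsilon\Big)\sin(\theta_j-\theta_i). \tag{1}
$$

Here $u_{ij}=0$ unless $a_{ij}>0$ and $i,j$ lie in the same cluster. The amplitudes $u_{ij}$ and $u_{ji}$ may differ. The right-hand side is smooth and bounded, so solutions exist for all time. The set to be stabilized is

$$
\mathcal M=\{\theta\in\mathbb T^n:\ \theta_i=\theta_j\text{ whenever } i,j \text{ lie in the same cluster}\}.
$$

As in [1], the following assumption is in force throughout.

**Assumption 1** (*Invariance*). The frequencies $\omega_i$ are constant on each cluster. For $k\ne\ell$, the sum $b_{k\ell}:=\sum_{p\in\mathcal C_\ell}a_{ip}$ is the same for all $i\in\mathcal C_k$. △

### B. Preliminary

Choose a spanning tree in each cluster, and join these trees by $r-1$ edges into a spanning tree of the network. Lift the phases to $\mathbb R$. Let $x_k\in\mathbb R^{n_k-1}$ collect the differences $\theta_j-\theta_i$ along the tree edges $(i,j)$ in $\mathcal C_k$, and let $x$ stack $x_1,\dots,x_r$. Let $y$ collect the differences along the joining edges. Subtracting equations in (1) gives

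$$
\dot x=f_{\rm intra}(x)+f_{\rm inter}(x,y)+\frac1\varepsilon\sin\Big(\frac t\varepsilon\Big)f_{\rm ctr}(x). \tag{2}
$$

For a tree edge $(i,j)$ in $\mathcal C_k$, the corresponding entries of $f_{\rm intra}$ and $f_{\rm inter}$ are the sums of

$$
a_{jp}\sin(\theta_p-\theta_j)-a_{ip}\sin(\theta_p-\theta_i) \tag{3}
$$

over $p\in\mathcal C_k$ and over $p\notin\mathcal C_k$, respectively. The function $f_{\rm ctr}$ is $f_{\rm intra}$ with the amplitudes $u$ in place of the weights $a$. We will not need the equation for $y$.

The entries in the $k$th blocks of $f_{\rm intra}$ and $f_{\rm ctr}$ are linear combinations of sines of linear forms in $x_k$. Since $|\sin\alpha-\alpha|\le|\alpha|^3/6$,

$$
f_{\rm intra}(x)=Jx+O(\|x\|^3),\qquad f_{\rm ctr}(x)=Px+O(\|x\|^3), \tag{4}
$$

where $J$ and $P$ are block-diagonal with one block per cluster.

**Definition 1** (*Exponential stability*). The equilibrium $x=0$ is *exponentially stable uniformly in $y$* if there are $c,\mu,\delta>0$ such that

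$$
\|x(t)\|\le c\,e^{-\mu(t-t_0)}\|x(t_0)\|,\qquad t\ge t_0,
$$

whenever $\|x(t_0)\|<\delta$, for every $t_0$ and $y(t_0)$. The manifold $\mathcal M$ is *exponentially stable* if the same holds with $\operatorname{dist}(\theta,\mathcal M)$ in place of $\|x\|$. △

An *M-matrix* is a real square matrix with nonpositive off-diagonal entries and positive leading principal minors. Such a matrix has an entrywise nonnegative inverse [9, Th. 2.5.3]. The next fact is standard [3, Sec. 9.5], and Appendix A recalls its proof.

**Lemma 1** (*Diagonal scaling*). If $S$ is an M-matrix, there is $D=\operatorname{diag}(d_1,\dots,d_r)$ with all $d_k>0$ such that $\zeta^\top DS\zeta\ge\|\zeta\|^2$ for every $\zeta\in\mathbb R^r$.

## III. Vibrational Control: General Results

Fix $s_0\in\mathbb R$. The transition matrix of $d\hat x/ds=\sin(s)P\hat x$ from time $s_0$ is

$$
\Phi(s)=\exp\big((\cos s_0-\cos s)P\big).
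$$

It is block-diagonal, with blocks $\Phi_k$. Both $\Phi$ and $\Phi^{-1}$ are $2\pi$-periodic, and hence bounded. Define

$$
K(s)=\Phi^{-1}(s)J\Phi(s),\qquad \bar J=\frac1{2\pi}\int_0^{2\pi}K(s)\,ds,
$$

$$
h(s,z,y)=\Phi^{-1}(s)f_{\rm inter}(\Phi(s)z,y).
$$

Then $\bar J=\operatorname{blkdiag}(\bar J_1,\dots,\bar J_r)$. We split $z$ and $h$ into cluster blocks $z_k$ and $h_k$. We call constants $\bar\gamma_{k\ell}\ge0$ *admissible gains* if

$$
2\|h_k(s,z,y)\|\le\sum_{\ell=1}^r\bar\gamma_{k\ell}\|z_\ell\|\qquad\text{for all }k,s,z,y. \tag{5}
$$

Put $m=\max_k(n_k-1)$ and $b_{kk}=\sum_{\ell\ne k}b_{k\ell}$. The constants of [2, Lemma 3.1] are $2mb_{k\ell}$. Carried to the coordinates $z=\Phi^{-1}x$, they become

$$
\bar\gamma_{k\ell}=2m\,b_{k\ell}\,\max_s\big(\|\Phi_k^{-1}(s)\|\,\|\Phi_\ell(s)\|\big). \tag{6}
$$

**Lemma 2** (*Explicit gains*). The gains (6) are admissible.

The proof is in Appendix B. We can now state the main result.

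**Theorem 1** (*Vibrational stabilization*). Let $\bar\gamma_{k\ell}$ be the gains (6), or any other admissible gains. Suppose that $\bar J$ is Hurwitz, and let $\bar X_k$ be the positive definite solution of

$$
\bar J_k^\top\bar X_k+\bar X_k\bar J_k=-I. \tag{7}
$$

Suppose also that the matrix $S=[s_{k\ell}]$ with

$$
s_{kk}=\lambda_{\max}^{-1}(\bar X_k)-\bar\gamma_{kk},\qquad s_{k\ell}=-\bar\gamma_{k\ell}\quad(k\ne\ell)
$$

is an M-matrix. Then there is $\varepsilon^*>0$ such that, for every $\varepsilon\in(0,\varepsilon^*)$:

(i) the equilibrium $x=0$ of (2) is exponentially stable uniformly in $y$;

(ii) the manifold $\mathcal M$ is exponentially stable for (1).

The proof is in Appendix C. Its idea is that subtracting $\varepsilon$ times a primitive of $K-\bar J$ turns $K$ into $\bar J$. In the ball $\|z\|\le\varepsilon$, the error of this correction and the nonlinear terms are both $O(\varepsilon\|z\|)$. The strict M-matrix inequality absorbs them together.

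**Remark 1** (*The gains in [1]*). The Lyapunov equation, the matrix $S$, and the conclusions above are those of [1, Th. 1]. That paper gives no values for its gains. It asserts (5) without the factor $2$ and refers to the argument of [2, Lemma 3.1]. For the resulting gains (6), Theorem 1 is the statement of [1] unchanged.

For arbitrary gains satisfying only the weaker bound, Theorem 1 applies to their doubles. Equivalently, the statement of [1] holds for all such gains once $-I$ in (7) is replaced by $-2I$. Section IV shows that this correction is necessary. The factor is lost in [1, App. C], in the estimate of the gradient of $z_k^\top\bar X_kz_k$, whose correct bound is $2\lambda_{\max}(\bar X_k)\|z_k\|$. △

**Remark 2** (*The setting of [6]*). The same proof allows asymmetric weights, and it needs (5) only for the linearization of $h$ at $z=0$. It also allows a different frequency on each edge, provided that $\Phi$ and $\Phi^{-1}$ are almost periodic. Appendix E gives the changes. △

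## IV. Sharpness of the Gain Condition

The constant in (5) is forced by the Kuramoto dynamics.

**Proposition 1** (*The factor two is optimal*). Let $0<\kappa<2$. There are a network of four oscillators satisfying Assumption 1, nonzero vibrations, and gains $\bar\gamma_{k\ell}>0$ such that:

(i) the bound (5) holds with $\kappa$ in place of $2$;

(ii) $\bar J$ is Hurwitz and $S$ is an M-matrix;

(iii) $\mathcal M$ is unstable for every $\varepsilon>0$.

The network consists of two pairs of oscillators near antiphase. Appendix D gives it together with explicit escaping solutions. The case $\kappa=1$ shows that [1, Th. 1] cannot hold for every choice of gains satisfying the growth bound as displayed there.

## V. Conclusions

With the gains normalized by (5), the vibrational stabilization theorem of [1] follows from one quadratic Lyapunov function for the nonlinear network. The normalization is met by the gains derived from [2], and its constant cannot be lowered. The result is local, as in [1]. The proof gives a decay rate independent of $\varepsilon$ on a neighborhood of radius proportional to $\varepsilon$.

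## Appendix

### A. Proof of Lemma 1

The vectors $\xi=S^{-1}\mathbf 1$ and $\eta=S^{-\top}\mathbf 1$ are positive, because $S^{-1}$ is nonnegative and invertible. Put $d_k=\eta_k/\xi_k$ and $M=DS+S^\top D$. Then $M\xi=D\mathbf 1+\mathbf 1$ is positive. So $\operatorname{diag}(\xi)M\operatorname{diag}(\xi)$ is symmetric, with nonpositive off-diagonal entries and positive row sums. By diagonal dominance it is positive definite, and hence so is $M$. Multiplying $D$ by a large constant gives the claim. ∎

### B. Proof of Lemma 2

Two phases in $\mathcal C_\ell$ differ by at most $\sqrt m\,\|x_\ell\|$, since a tree path of at most $m$ edges joins them. Fix a tree edge $(i,j)$ in $\mathcal C_k$, and sum (3) over $p\in\mathcal C_\ell$, where $\ell\ne k$. By Assumption 1, the result is a difference of two nonnegatively weighted sums of sines, each with total weight $b_{k\ell}$. Its absolute value is therefore at most

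$$
b_{k\ell}\max_{p,q\in\mathcal C_\ell}\big|\sin(\theta_p-\theta_j)-\sin(\theta_q-\theta_i)\big|
\le b_{k\ell}\sqrt m\,\big(\|x_k\|+\|x_\ell\|\big).
$$

Sum over $\ell\neq k$. Since the block $f_{\rm inter}^{(k)}$ has at most $m$ entries,

$$
\|f^{(k)}_{\rm inter}(x,y)\|\le m\sum_{\ell=1}^r b_{k\ell}\|x_\ell\|.
$$

Substituting $x_\ell=\Phi_\ell z_\ell$ and applying $\Phi_k^{-1}$ gives (5) with the gains (6). ∎

### C. Proof of Theorem 1

Write $\lambda_k=\lambda_{\max}(\bar X_k)$, take $D$ from Lemma 1, and set

$$
X=\operatorname{blkdiag}\Big(\frac{d_1}{\lambda_1}\bar X_1,\dots,\frac{d_r}{\lambda_r}\bar X_r\Big).
$$

With $\zeta_k=\|z_k\|$, equations (7) and (5) give, for all $s,z,y$,

$$
2z^\top X(\bar Jz+h)\le\sum_k d_k\Big(-\frac{\zeta_k^2}{\lambda_k}+\zeta_k\sum_\ell\bar\gamma_{k\ell}\zeta_\ell\Big)=-\zeta^\top DS\zeta\le-\|z\|^2. \tag{8}
$$

The matrix $H(s)=\int_0^s(K(\sigma)-\bar J)\,d\sigma$ is periodic, and hence bounded. Along a solution of (1), define

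$$
z=\Phi^{-1}x,\qquad w=z-\varepsilon Hz,\qquad V=w^\top Xw,
$$

where all functions of $s$ are evaluated at $s=t/\varepsilon$.

Suppose that $\|z\|\le\varepsilon\le1$. By (2) and (4),

$$
\dot z=\Phi^{-1}\Big(\dot x-\frac1\varepsilon\sin\Big(\frac t\varepsilon\Big)Px\Big)=Kz+h+O\Big(\frac{\|z\|^3}{\varepsilon}\Big)=Kz+h+O(\varepsilon\|z\|).
$$

By (5), $h=O(\|z\|)$, so $\dot z=O(\|z\|)$. Therefore $w=z+O(\varepsilon\|z\|)$ and

$$
\dot w=\dot z-(K-\bar J)z-\varepsilon H\dot z=\bar Jz+h+O(\varepsilon\|z\|).
$$

Together with (8), this yields

$$
V=z^\top Xz+O(\varepsilon\|z\|^2),\qquad \dot V=2w^\top X\dot w\le-\|z\|^2+O(\varepsilon\|z\|^2).
$$

Put $c_1=\lambda_{\min}(X)/2$ and $c_2=2\lambda_{\max}(X)$. There is thus $\varepsilon^*\in(0,1]$ such that, for $\varepsilon<\varepsilon^*$ and $\|z\|\le\varepsilon$,

$$
c_1\|z\|^2\le V\le c_2\|z\|^2,\qquad \dot V\le-\tfrac12\|z\|^2\le-\frac{V}{2c_2}.
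$$

As long as $\|z\|\le\varepsilon$, it follows that

$$
\|z(t)\|\le\sqrt{c_2/c_1}\;e^{-(t-t_0)/(4c_2)}\|z(t_0)\|. \tag{9}
$$

If $\|z(t_0)\|<\varepsilon\sqrt{c_1/c_2}$, then (9) prevents $\|z\|$ from reaching $\varepsilon$, so (9) holds for all $t\ge t_0$. No constant depends on $t_0$ or $y$, and $\Phi$ and $\Phi^{-1}$ are bounded. This proves (i).

For (ii), note that $\mathcal M$ is the image in $\mathbb T^n$ of the subspace $L=\{\theta\in\mathbb R^n:x=0\}$. The quantities $\|x\|$ and $\operatorname{dist}(\theta,L)$ are norms on $\mathbb R^n/L$, so they are equivalent. Lift the initial phases so that $\operatorname{dist}(\theta(t_0),L)=\operatorname{dist}(\theta(t_0),\mathcal M)$. Since $\operatorname{dist}(\theta(t),\mathcal M)\le\operatorname{dist}(\theta(t),L)$ for all $t$, (i) gives (ii). ∎

### D. Proof of Proposition 1

Choose $b$ with $1<b<2/\kappa$, and any $u\ne0$. Take $\mathcal C_1=\{1,2\}$, $\mathcal C_2=\{3,4\}$, all $\omega_i=0$, and

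$$
a_{12}=a_{34}=1,\qquad a_{13}=a_{24}=b,\qquad u_{12}=u_{21}=u_{34}=u_{43}=u,
$$

with no other edges. Then $J=-2I$ and $P=-2uI$. Hence $\Phi$ is a scalar multiple of $I$, $\bar J=-2I$, and $\bar X_k=1/4$.

Here $m=1$ and all $b_{k\ell}=b$, so Lemma 2 gives $|h_k|\le b(|z_1|+|z_2|)$. Thus the gains $\bar\gamma_{k\ell}=\kappa b$ satisfy (i). The matrix $S=4I-\kappa b\,\mathbf 1\mathbf 1^\top$ has leading principal minors $4-\kappa b$ and $8(2-\kappa b)$. Both are positive, which proves (ii).

Substitution shows that $\theta=(-\phi,\ \phi,\ \pi+\phi,\ \pi-\phi)$ solves (1) whenever

$$
\dot\phi=\Big(b-1-\frac u\varepsilon\sin\frac t\varepsilon\Big)\sin2\phi .
$$

For $0<\phi(0)<\pi/2$, this equation integrates to

$$
\tan\phi(t)=\tan\phi(0)\,\exp\Big(2(b-1)t-2u\Big(1-\cos\frac t\varepsilon\Big)\Big).
$$

Since $b>1$, we have $\theta_2-\theta_1=2\phi\to\pi$, however small $\phi(0)$ is. This proves (iii). ∎

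### E. Details for Remark 2

Symmetry of the weights is not used in Appendices B and C.

Next, $h(s,z,y)=\frac{\partial h}{\partial z}(s,0,y)z+O(\|z\|^2)$, because $f_{\rm inter}(0,y)=0$ and the second derivatives of $f_{\rm inter}$ are bounded. For $\|z\|\le\varepsilon$, the remainder is $O(\varepsilon\|z\|)$. So $h$ can be replaced by its linearization throughout Appendix C.

Finally, let the inputs be $(u_{ij}/\varepsilon)\sin(\beta_{ij}t/\varepsilon)$, and let $\Phi$ be the transition matrix of the linearized control term in the time $s=t/\varepsilon$. Assume that $\Phi$ and $\Phi^{-1}$ are almost periodic, and let $\bar J$ be the mean value of $K$. Following general averaging [3, Sec. 10.6], replace $\varepsilon H(t/\varepsilon)$ by

$$
E(t)=\int_{-\infty}^t e^{\sigma-t}\big(K(\sigma/\varepsilon)-\bar J\big)\,d\sigma
=\int_0^\infty e^{-\tau}\int_{t-\tau}^t\big(K(\sigma/\varepsilon)-\bar J\big)\,d\sigma\,d\tau .
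$$

The first expression gives $\dot E=K-\bar J-E$. In the second, the inner integral is $O(\tau)$. For each $\tau$ it tends to zero with $\varepsilon$, uniformly in $t$, because the averages of an almost periodic function converge uniformly over translates. Dominated convergence gives $\rho(\varepsilon):=\sup_t\|E(t)\|\to0$.

With $w=z-Ez$, the estimates of $w$, $\dot w$, $V$, and $\dot V$ in Appendix C hold with $\varepsilon+\rho(\varepsilon)$ in place of $\varepsilon$ in the remainders. The rest of the proof is unchanged. ∎
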